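\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tp}{\Theta_{\mathrm p}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Identifying Lotka--Volterra dynamics from noisy pairs]{Pairs of noisy samples identify stochastic Lotka--Volterra dynamics}
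\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic logistic and Lotka--Volterra diffusions whose log-abundances are sampled with additive measurement errors. Capit\'an, Meg\'ias and Sard\'on proved identifiability for one exactly observed species, and for its linearisation under Gaussian errors, and asked whether the nonlinear models are identifiable from noisy samples at several lags. We show that one lag is enough and that the error law need not be known. For any number of species with self-limiting interactions, any initial law and any lag, the joint law of two samples determines the growth rates, the environmental covariance, the interactions and the error law, up to the unit in which each species is measured. No condition is imposed on the error law, and centring the errors fixes the units. The known failure of pairs for the linearised dynamics therefore does not extend to the models themselves. For stationary communities satisfying a standard persistence condition, we prove that an estimator based on consecutive pairs is strongly consistent, and that its version based on triples is asymptotically normal at the rate $N^{-1/2}$, for every sampling interval and every error law.
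\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A microbiome time series contains two kinds of randomness. The abundances fluctuate with the environment, and each laboratory measurement of them adds an error. The first kind is commonly described by the stochastic logistic equation \cite{Grilli} or, for interacting taxa, by the stochastic Lotka--Volterra (LV) system \cite{HN}. Much less is known about the second. Errors may be skewed, heavy-tailed and correlated across taxa, and their bias depends on the taxon \cite{MWC}. Since the interval between samples is comparable to the time scale of the dynamics, it is not obvious that the two kinds can be separated, even with unlimited data.

Most of the available theory leaves one of them out. Identifiability of the deterministic LV model is analysed in \cite{Remien}. For the exactly observed diffusion, the interactions can be recovered from one-time moments and the derivative of the autocovariance at lag zero \cite{CMS2}, and the Euler estimator is asymptotically normal when the sampling interval tends to zero fast enough \cite{Xu}. The latter paper leaves a fixed interval as an open problem.

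Our starting point is the work of Capit\'an, Meg\'ias and Sard\'on \cite{CMS}, which contains two identifiability results at a fixed lag. For one species, stationary and observed without error, the law of two samples determines the parameters \cite[Theorem~3.4]{CMS}. For the Ornstein--Uhlenbeck linearisation of that model, observed with Gaussian errors, three samples determine the parameters and two do not \cite[Proposition~4.4]{CMS}. The authors infer that no method based on consecutive pairs can escape the bias caused by the errors, and they fit a latent-state model by a Gaussian moment filter. Their first open question \cite[Section~7]{CMS} is whether the nonlinear latent models are identifiable, and for which sampling designs. Their second is whether the filter estimator is consistent and asymptotically normal.

General results on measurement error do not settle the first question. The closest are those of Gassiat, Le~Corff and Leh\'ericy \cite{GLL1,GLL2}, who recover a dependent signal from observations with a completely unknown error law. They require the Laplace transform of the signal to be finite everywhere. This fails already for the stationary logistic equation, whose log-abundance is the logarithm of a Gamma variable. Schennach and Hu \cite{SH} treat scalar regressions with an additive independent disturbance and non-vanishing characteristic functions. Hu and Shum \cite{HuShum} treat hidden Markov dynamics using more observations and assuming that certain operators are injective.

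\subsection*{Main results}
Throughout, the interaction matrix is a B-matrix in the sense of \cite{HS} (Definition~\ref{def:param}). This is the class for which the deterministic system has uniformly bounded solutions for every choice of growth rates.

\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item \emph{Two samples identify the nonlinear model} (Section~\ref{sec:pairs}). Two models give the same law to a pair of noisy samples if and only if they differ by the units of the species (Theorem~\ref{thm:main}). The number of species, the lag, the initial law and the error law are arbitrary, and the environmental noises may be correlated. This extends \cite[Theorem~3.4(ii)]{CMS} to noisy, multi-species and non-stationary data, and answers the first question of \cite{CMS} for this class. The number two is optimal, and count data are also covered (Corollary~\ref{cor:main}).

\item \emph{Three samples identify it to first order} (Section~\ref{sec:first}). At every parameter satisfying Jansen's persistence condition, the only infinitesimal perturbations that the errors can mask are again changes of units (Theorem~\ref{thm:first}). This does not follow from (i), because an injective map may have a singular derivative.

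\item \emph{The parametric rate is attained without a model for the errors} (Section~\ref{sec:est}). Under the same condition, a minimum-contrast estimator is strongly consistent when built from pairs, and asymptotically normal when built from triples (Theorem~\ref{thm:est}). The sampling interval is fixed. These are the guarantees sought in the second question of \cite{CMS}, although for a different estimator.
\end{enumerate}

Several ingredients are borrowed. The identity that eliminates the errors, and the contrast built on it, come from \cite{GR,GLL1}. Matching the zeros of two transforms and then applying Hadamard's theorem is the strategy of \cite{GLL1}. That non-Gaussianity can identify an errors-in-variables model goes back to Reiers\o l \cite{Reiersol}, and the case of two measurements of the same signal to Kotlarski \cite{Kotlarski}. Our a priori estimates adapt rescaling arguments for reflected processes \cite{BEK,DW}, and we differentiate the stationary law along the lines of \cite{HMaj}. The new steps are two. Light tails of the \emph{increment} replace light tails of the signal, so that a ratio of transforms is entire although the transforms are not. For (ii), the linearised identity is localised at states where all species are rare, and where consecutive increments are therefore almost independent.

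Section~\ref{sec:models} sets up the model and the estimates used everywhere else. Sections~\ref{sec:pairs}--\ref{sec:est} prove the three results in turn, and Sections~\ref{sec:disc} and~\ref{sec:concl} assess their scope. Appendix~\ref{app} contains the proofs of two lemmas on the stationary law.

\section{The models}
\label{sec:models}

We write $|v|=\sum_j|v_j|$ and $v\cdot w=\sum_jv_jw_j$, also for complex vectors. Exponentials of vectors are taken componentwise, $\one=(1,\dots,1)$, and
\[
  z^*=\max(0,z_1,\dots,z_S),\qquad z\in\R^S .
\]
The letter $C$ denotes positive constants that may change from line to line.

\subsection*{The latent Lotka--Volterra diffusion.}
The log-abundances $\zeta=\log X$ of $S$ species solve
\begin{equation}
  \mathrm d\zeta=(c+Ae^{\zeta})\dd t+\Sigma^{1/2}\dd W,
  \label{eq:lv}
\end{equation}
where $W$ is a standard Brownian motion in $\R^S$, independent of $\zeta(0)$. The growth rates are $r_j=c_j+\Sigma_{jj}/2$. The model of \cite{CMS} has $\Sigma=\diag(\sigma^2)$, and the logistic equation is the case $S=1$, $A<0$.

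\begin{definition}[Admissible parameters]
\label{def:param}
The matrix $A$ is a \emph{B-matrix} if for every non-zero $x\in[0,\infty)^S$ there is an index $j$ with $x_j(Ax)_j<0$. We denote by $\Theta$ the set of $\theta=(c,A,\Sigma)$ such that $A$ is a B-matrix and $\Sigma$ is symmetric positive definite.
\end{definition}

In words, in every community the net effect of the interactions is negative for some species that is present; see \cite[Section~15.2]{HS}. Examples are all competitive matrices with negative diagonal, and all Volterra--Lyapunov stable matrices, meaning that $\diag(v)A$ has a negative definite symmetric part for some $v\in(0,\infty)^S$. A B-matrix has $A_{jj}<0$ and remains a B-matrix when its columns are multiplied by positive numbers. By compactness of the unit simplex, $\Theta$ is open.

\begin{definition}[Latent model with unknown errors]
\label{def:latent}
A \emph{latent model} consists of a parameter $\theta\in\Theta$, a law for $\zeta(0)$ and a probability law $Q$ on $\R^S$. The samples are $Y_k=\zeta(t_k)+\varepsilon_k$, where the $\varepsilon_k$ have law $Q$ and are independent of each other and of $\zeta$.
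\end{definition}

The law $Q$ need not have moments, a density or independent coordinates, and its characteristic function may vanish on open sets.

\subsection*{Pathwise bounds.}
Log-abundances can have heavy left tails. Their increments and their positive parts, however, are controlled by the driving noise. Let $\omega(s,t)=\sup_{a,b\in[s,t]}|W(a)-W(b)|$. The reflection principle gives
\begin{equation}
  \E e^{\lambda\omega(s,t)}\le Ce^{C\lambda^2(t-s)},\qquad\lambda\ge0 .
  \label{eq:osc}
\end{equation}

\begin{lemma}[Increments and large abundances]
\label{lem:path}
Let $K\subset\Theta$ be compact. Solutions of \eqref{eq:lv} do not explode, and there is $C_0$ such that, for all $\theta\in K$, all initial states, all continuous paths $W$ and all $0\le s<t$,
\begin{align}
  \int_s^t|X|+\sup_{[s,t]}|\zeta-\zeta(s)|&\le C_0\bigl(1+t-s+\zeta^*(s)+\omega(s,t)\bigr),\label{eq:incr}\\
  \zeta^*(t)&\le\log\frac1{t-s}+C_0\bigl(1+\omega(s,t)\bigr)\qquad\text{if }t-s\le1 .\label{eq:top}
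\end{align}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\min_jy_j(Ay)_j\le-2\delta$ for all $y$ in the unit simplex and all $\theta\in K$. We first show that there is $T_0\ge1$ such that, on any interval on which the solution exists,
\begin{equation}
  T:=\int_s^t|X|\ge T_0\bigl(1+t-s+\omega(s,t)\bigr)\quad\Longrightarrow\quad\zeta^*(t)\le\zeta^*(s)-\delta T .
  \label{eq:block}
\end{equation}
Otherwise there is a sequence of counterexamples with $1+t-s+\omega(s,t)=o(T)$. Reparametrise each interval by $\tau=T^{-1}\int_s^{\cdot}|X|\in[0,1]$. The paths $T^{-1}\int_s^{\cdot}X$ become $1$-Lipschitz. Along a subsequence they converge uniformly to a path $y$ whose derivative lies in the unit simplex almost everywhere, the parameters converge, and
\[
  -\zeta^*(s)/T\to d_0,\qquad(\zeta_j(s)-\zeta^*(s))/T\to d_j ,
\]
with limits in $[-\infty,0]$, at least one of which is zero. By \eqref{eq:lv}, $(\zeta_j-\zeta^*(s))/T$ converges uniformly to $v_j=d_j+(Ay)_j$. Hence $(\zeta^*-\zeta^*(s))/T$ converges uniformly to the Lipschitz function $\mu=\max(d_0,v_1,\dots,v_S)$, and $\mu(0)=0$.

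On a compact interval where $v_j<\mu$, eventually $X_j\le e^{-\epsilon T}(1+|X|)$ for some $\epsilon>0$, so $y_j$ is constant there. Let $\tau\in(0,1)$ be a point where $y$ and $\mu$ are differentiable. There is $j$ with $y_j'(\tau)>0$ and $(Ay'(\tau))_j\le-2\delta$. Then $v_j-\mu$ attains its maximum $0$ at $\tau$, so $\mu'(\tau)=v_j'(\tau)\le-2\delta$. Thus $\mu(1)\le-2\delta$, whereas the counterexamples give $\mu(1)\ge-\delta$. This proves \eqref{eq:block}.

Now fix $[s,t]$ and put $T=T_0(1+t-s+\omega(s,t))$. Cut the interval, from the left, into $n$ blocks on which $\int|X|=T$ and a remainder on which $\int|X|<T$. By \eqref{eq:block}, $0\le\zeta^*(s)-n\delta T$, so $\int_s^t|X|\le\zeta^*(s)/\delta+T$. Together with \eqref{eq:lv}, this gives \eqref{eq:incr} and excludes explosion.

For \eqref{eq:top}, cut from the right instead, and number the blocks $n=0,1,\dots$, the remainder included. At the right end of block $n$ we have $\zeta^*\ge\zeta^*(t)+n\delta T$, and within a block $\zeta^*$ varies by at most $C_1T$, by \eqref{eq:lv}. If $\zeta^*(t)\le C_1T$ we are done. If not, $|X|\ge\exp(\zeta^*(t)-C_1T+n\delta)$ on block $n$, which bounds its length. Summing the lengths gives $t-s\le Te^{C_1T-\zeta^*(t)}/(1-e^{-\delta})$, and \eqref{eq:top} follows.
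\end{proof}

Two consequences hold for every initial law and every $t>0$. Taking $t-s=1/k$ in \eqref{eq:top} and using \eqref{eq:osc}, we get
\begin{equation}
  \log\E e^{k\zeta^*(t)}=O(k\log k),\qquad k\to\infty .
  \label{eq:klogk}
\end{equation}
Moreover, the drift is locally bounded and there is no explosion, so by Girsanov's theorem \cite[Chapter~7]{LS} the law of $\zeta(t)$ is equivalent to Lebesgue measure.

\subsection*{Rare communities.}
When all species are rare, $\zeta$ is close to a Brownian motion with drift, and the interactions appear as a first-order correction. To make this precise, fix the lag $h>0$ and, for $q,q'\in\CC^S$, put
\[
  U_{q,q'}(z)=\E_z\,e^{q\cdot(\zeta(h)-\zeta(0))+q'\cdot(\zeta(2h)-\zeta(h))},\qquad U_q=U_{q,0},\qquad\psi(q)=c\cdot q+\tfrac12q\cdot\Sigma q ,
\]
where $\E_z$ refers to $\zeta(0)=z$. We write $x=e^z$, and $\nabla$ for the gradient in $z$.

\begin{lemma}[Expansion at zero abundance]
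\label{lem:rare}
The following statements hold locally uniformly in $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item For $t\le T$, each partial derivative of $\zeta(t)-z$ with respect to $(x,\theta)$ or $(z,\theta)$ is bounded by $\exp(C(1+z^*+\omega(0,T)))$, where $C$ depends on $T$ and on the order.
\item With $\nu=1+|q|+|q'|$, the functions $U_{q,q'}$, $\nabla U_{q,q'}$ and $\partial_\theta U_{q,q'}$ are bounded by $\exp(C\nu z^*+C\nu^2)$. If $q$ and $q'$ are purely imaginary, they are bounded by $C\nu e^{Cz^*}$.
\item As a function of $(x,\theta)$, $U_{q,q'}$ extends smoothly to $x\in[0,1]^S$, and
\begin{equation}
  U_{q,q'}\big|_{x=0}=e^{h\psi(q)+h\psi(q')},\qquad
  \partial_{x_j}U_q\big|_{x=0}=e^{h\psi(q)}(A^\top q)_j\int_0^he^{t(r_j+(\Sigma q)_j)}\dd t .
  \label{eq:rare}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The path $D=\zeta-z$ solves
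\[
  D(t)=ct+\Sigma^{1/2}W(t)+A\diag(x)\int_0^te^{D(s)}\dd s,
\]
so it depends smoothly on $(x,\theta)$. Each derivative solves a linear integral equation with coefficient $A\diag(X)$. The forcing term is built polynomially from $x$, $e^D$, $W$ and derivatives of lower order. Gronwall's inequality, \eqref{eq:incr} and induction on the order give (i), if we note that $\partial_{z_j}=x_j\partial_{x_j}$ and $x_j\le e^{z^*}$. By \eqref{eq:osc} we may differentiate under the expectation, and (ii) follows.

On $(0,1]^S$ we have $z^*=0$, so every derivative of $U_{q,q'}$ in $(x,\theta)$ is bounded, which gives the smooth extension. As $x\to0$, the path $D$ tends to $D^0(t)=ct+\Sigma^{1/2}W(t)$, and $\partial_{x_j}D_i(h)$ tends to $A_{ij}\int_0^he^{D^0_j(t)}\dd t$. Now \eqref{eq:rare} follows from
\[
  \E e^{q\cdot D^0(h)+D_j^0(t)}=e^{t\psi(q+e_j)+(h-t)\psi(q)},\qquad\psi(q+e_j)-\psi(q)=r_j+(\Sigma q)_j ,
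\]
where $e_j$ is the $j$th unit vector.
\end{proof}

For real $q$ the integral in \eqref{eq:rare} is positive. The functions $U_q$ therefore determine first $c$ and $\Sigma$, and then $A$. The difficulty is to recover them from noisy samples.

\section{Identifiability from pairs of noisy samples}
\label{sec:pairs}

\subsection{Ratios of transforms are entire}

Let $t_0>0$ and $t_1=t_0+h$; for a stationary process the condition $t_0>0$ is no restriction. Put $\HH=\{p\in\CC^S:\re p_j>0\text{ for all }j\}$ and
\[
  M(p,q)=\E e^{p\cdot\zeta(t_0)+q\cdot\zeta(t_1)},\qquad m_0(p)=M(p,0),\qquad m_1(q)=M(0,q).
\]
The marginal transforms need not exist outside $\overline{\HH}$. The joint transform has a much larger domain than $\overline\HH\times\overline\HH$, because its exponent equals $(p+q)\cdot\zeta(t_0)+q\cdot(\zeta(t_1)-\zeta(t_0))$. Indeed, if $p+q\in\overline\HH$, Lemma~\ref{lem:path} bounds the real part of this exponent by $C(|p|+|q|)(1+\omega(0,t_1))$. Hence $M$ is holomorphic on the convex domain $\Omega=\{(p,q):p+q\in\HH\}$ and continuous on its closure, where
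\begin{equation}
  M(p,q)=\E\bigl[e^{(p+q)\cdot\zeta(t_0)}U_q(\zeta(t_0))\bigr],\qquad|M(p,q)|\le e^{C(1+|p|+|q|)^2}.
  \label{eq:M}
\end{equation}
Every $q\in\CC^S$ occurs in $\Omega$, provided that $\re p$ is large. The next lemma exploits this.

\begin{lemma}[Continuation]
\label{lem:cont}
Let $a\not\equiv0$ and $n$ be holomorphic on $\HH$, and let $G$ be holomorphic on $\{(p,q)\in\Omega:p\in\HH\}$. If
\[
  G(p,q)\,m_1(q)=a(p)\,M(p,q)\,n(q)\qquad\text{on }\HH\times\HH,
\]
then there is an entire function $b$ on $\CC^S$ such that $n=bm_1$ on $\HH$.
\end{lemma}

\begin{proof}
Fix $R>0$. For $p\in\HH+R\one$, the functions $G_p=G(p,\cdot)$ and $f_p=a(p)M(p,\cdot)$ are holomorphic on $\HH-R\one$. Since $m_1\not\equiv0$, the hypothesis gives $G_pf_{p'}=G_{p'}f_p$ on $\HH$, and hence on $\HH-R\one$, for any two such points $p,p'$.

The $f_p$ have no common zero. If $q$ were one, then $M(\cdot,q)$ would vanish on $\HH+R\one$, because $a\not\equiv0$. Varying the imaginary part of $p$ in \eqref{eq:M}, uniqueness of Fourier transforms would give $U_q(\zeta(t_0))=0$ almost surely. Then $U_q$ would vanish Lebesgue-almost everywhere, contrary to \eqref{eq:rare}.

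The quotients $G_p/f_p$ therefore define one holomorphic function on $\HH-R\one$, and its product with $m_1$ equals $n$ on $\HH$. The functions obtained for different $R$ agree by the identity theorem.
\end{proof}

We also need two classical facts.

\begin{lemma}[Boundary values and quotients]
\label{lem:complex}
(i) A function that is holomorphic on a product of right half-planes, continuous on its closure, and zero on a non-empty open set of purely imaginary points, is identically zero. (ii) Let $f$ and $g$ be entire on $\CC^S$ and bounded by $e^{C(1+|q|)^2}$, with $|g(0)|\ge1/C$. If $f/g$ is entire, it is bounded by $e^{C'(1+|q|)^2}$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
For (i), apply Schwarz reflection and the identity theorem in one variable at a time. For (ii), restrict to a complex line through the origin. By Jensen's formula, the mean of $\log^+|1/g|$ on the circle of radius $2R$ is at most the mean of $\log^+|g|$ minus $\log|g(0)|$. The mean of $\log^+|f/g|$ on that circle is thus $O(1+R^2)$. By Poisson's inequality, three times this mean bounds $\log|f/g|$ on the disc of radius $R$.
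\end{proof}

\subsection{The errors hide only the units}

One ambiguity cannot be avoided. If $\ell\in\R^S$, then $\zeta+\ell$ solves \eqref{eq:lv} with $A\diag(e^{-\ell})$ in place of $A$, and subtracting $\ell$ from the errors leaves the samples unchanged. This amounts to measuring each species in a different unit. Our main theorem says that nothing else is lost.

\begin{theorem}[Identifiability from two noisy samples]
\label{thm:main}
Let $S\ge1$, $t_0>0$ and $h>0$. Consider two latent models, the second marked by tildes, both sampled at $t_0$ and $t_0+h$. Then $(Y_0,Y_1)$ and $(\tilde Y_0,\tilde Y_1)$ have the same law if and only if there is $\ell\in\R^S$ such that
\[
  \tilde c=c,\qquad\tilde\Sigma=\Sigma,\qquad\tilde A=A\diag(e^{-\ell}),\qquad\tilde\zeta(t_0)\eqlaw\zeta(t_0)+\ell,\qquad\tilde\varepsilon_0\eqlaw\varepsilon_0-\ell .
\]
\end{theorem}

\begin{proof}
Sufficiency was explained above. For necessity, we show successively that $\tilde m_1/m_1$ is entire, that it is the exponential of a polynomial, and that this polynomial is linear.

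\emph{Eliminating the errors.} Let $\widehat Q$ denote the characteristic function of $Q$. The characteristic function of $(Y_0,Y_1)$ is $M(iu,iv)\widehat Q(u)\widehat Q(v)$, and likewise for the second model. Near the origin neither error law has a vanishing characteristic function. Comparing the joint laws and the marginals, we obtain
\begin{equation}
  \tilde M(p,q)\,m_0(p)\,m_1(q)=M(p,q)\,\tilde m_0(p)\,\tilde m_1(q),\qquad\tilde m_0(p)\,m_1(p)=m_0(p)\,\tilde m_1(p)
  \label{eq:cross}
\end{equation}
for small imaginary $p$ and $q$. By Lemma~\ref{lem:complex}(i), these identities hold for all $p,q\in\overline\HH$.

\emph{The ratio is entire.} Apply Lemma~\ref{lem:cont} with $G(p,q)=\tilde M(p,q)m_0(p)$, $a=\tilde m_0$ and $n=\tilde m_1$. We get $\tilde m_1=bm_1$ with $b$ entire. Exchanging the models shows that $1/b$ is entire too. Since $b(0)=1$, we can write $b=e^g$ with $g$ entire and $g(0)=0$. The second identity in \eqref{eq:cross} gives $\tilde m_0=bm_0$, and then the first gives
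\begin{equation}
  \tilde M(p,q)=e^{g(p)+g(q)}M(p,q)
  \label{eq:gauge}
\end{equation}
on $\HH\times\HH$, and hence on $\overline\Omega$.

\emph{Its logarithm is a polynomial.} Fix $s\in(0,\infty)^S$. The functions $M(s-q,q)$ and $\tilde M(s-q,q)$ are entire in $q$, positive at $q=0$, and bounded as in \eqref{eq:M}. By \eqref{eq:gauge} and Lemma~\ref{lem:complex}(ii), the real part of $g(s-q)+g(q)$ is at most $C(1+|q|)^2$. By the Borel--Carath\'eodory inequality, this function is a polynomial in $q$ of degree at most two. Differentiating three times at $q=0$ shows that every third derivative of $g$ takes the same value at $s$ as at $0$. Since $s$ ranges over an open subset of $\R^S$, these derivatives are constant. So $g$ is a polynomial of degree at most three.

\emph{The polynomial is linear.} Fix $v\in(0,\infty)^S$ and let $k\to\infty$. By \eqref{eq:klogk}, $\log m_1(kv)\le Ck\log k$. Also $\log m_1(kv)\ge-Ck$, because $v\cdot\zeta(t_1)$ exceeds some constant with probability at least $1/2$. The same bounds hold for $\tilde m_1$, so $g(kv)=\log\tilde m_1(kv)-\log m_1(kv)=o(k^2)$. The cubic and quadratic parts of $g$ thus vanish on $(0,\infty)^S$, and hence everywhere. As $g$ is real on that orthant, $g(q)=\ell\cdot q$ with $\ell\in\R^S$.

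\emph{Reading off the parameters.} By \eqref{eq:gauge}, $(\tilde\zeta(t_0),\tilde\zeta(t_1))$ has the law of $(\zeta(t_0)+\ell,\zeta(t_1)+\ell)$. The parameters $\tilde\theta$ and $(c,A\diag(e^{-\ell}),\Sigma)$ therefore have the same functions $U_q$, almost everywhere and then everywhere by continuity. By \eqref{eq:rare} they are equal. Finally, $m_1(iu)\ne0$ on a dense subset of $\R^S$, by Lemma~\ref{lem:complex}(i). Cancelling it from the characteristic functions of $Y_1$ and $\tilde Y_1$ shows that $\tilde\varepsilon_0+\ell$ has law $Q$.
\end{proof}

Note that the relation between $\theta$ and $\tilde\theta$ was deduced from \eqref{eq:cross} near the origin alone. We use this in Section~\ref{sec:est}.

\begin{corollary}[What pairs determine]
\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item The law of $(Y_0,Y_1)$ determines $r$, $\Sigma$ and all ratios $A_{ij}/|A_{jj}|$. In particular, it determines which interactions are present and their signs.
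\item Among models whose errors have mean zero, it determines $\theta$ and $Q$. This includes the latent logistic and LV models of \cite{CMS} with $\theta\in\Theta$, in which $Q=\mathcal N(0,\diag(\eta^2))$ with $\eta$ unknown.
\item Both statements remain true if one observes only counts which, given $(Y_0,Y_1)$, are independent Poisson variables with means $e^{Y_{k,j}}$.
\item The law of one stationary sample never determines $\theta$, even if $Q$ is known.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantities in (i) do not depend on $\ell$, and in (ii) the centring forces $\ell=0$. For (iii), the generating function of the counts gives the Laplace transform of $(e^{Y_0},e^{Y_1})$ on $[0,1]^{2S}$, and hence its law. For (iv), replacing $\theta$ by $\lambda\theta$ with $\lambda>0$ is a time change and preserves stationary laws, as observed for one species in \cite[Proposition~3.1]{CMS}.
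\end{proof}

Negative-binomial counts with unknown dispersions are the case of (iii) in which the $e^{\varepsilon_{k,j}}$ are independent Gamma variables.

\begin{remark}[Why the linearisation behaves differently]
The one-parameter family of Ornstein--Uhlenbeck models in \cite[Proposition~4.4(i)]{CMS} satisfies \eqref{eq:gauge} with a quadratic $g$. A Gaussian component is traded between the signal and the errors. Self-limitation makes the right tail of a log-abundance lighter than every Gaussian tail, by \eqref{eq:klogk}, and this forbids the trade. Linearising removes exactly this feature.
\end{remark}

\section{Identifiability to first order}
\label{sec:first}

A rate of estimation requires more than injectivity: a small change of the parameters must produce a change of the same order in something that the errors cannot affect. We prove this in the stationary regime.

\subsection{The stationary law and its derivative}

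We use the persistence condition of Jansen \cite{Jansen}, applied to the corrected growth rates $c$.

\begin{definition}[Persistent parameters]
\label{def:pers}
A \emph{boundary equilibrium} is a point $x\in[0,\infty)^S$ with at least one zero coordinate and $x_j(c+Ax)_j=0$ for all $j$. We write $\theta\in\Tp$ if $\theta\in\Theta$ and there is $w\in(0,\infty)^S$ such that $w\cdot(c+Ax)>0$ at every boundary equilibrium.
\end{definition}

For $S=1$ this means $c>0$, which is exactly the condition for a stationary law \cite[Theorem~3.2]{CMS}. It also holds whenever $A$ is Volterra--Lyapunov stable, with weights $v$, and $\bar x=-A^{-1}c$ is positive. Indeed, with $w_j=v_j\bar x_j$, at a boundary equilibrium we have $w\cdot(c+Ax)=-(x-\bar x)\cdot\diag(v)A(x-\bar x)>0$. The set $\Tp$ is invariant under changes of units.

The next two lemmas are proved in Appendix~\ref{app}. The first is a version, locally uniform in the parameter, of the geometric ergodicity established under related hypotheses in \cite{HN}.

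\begin{lemma}[Uniform geometric ergodicity]
\label{lem:erg}
The set $\Tp$ is open. Each $\theta_0\in\Tp$ is the centre of a closed ball $K\subset\Tp$ for which there are $T\in h\mathbb N$, $\gamma>0$, $\rho<1$ and a continuous function $V$, with $|z|/C\le V(z)\le C|z|$, such that the following holds. For $\theta\in K$, the diffusion has a unique invariant law $\pi_\theta$, and its transition operator $P_\theta$ over time $T$ satisfies
\[
  \pi_\theta(e^{4\gamma V})\le C,\qquad|P_\theta^nf-\pi_\theta(f)|\le C\rho^ne^{\gamma V}\quad\text{whenever }|f|\le e^{\gamma V}.
\]
\end{lemma}

By stationarity, \eqref{eq:osc} and \eqref{eq:top}, we also have $\pi_\theta(e^{kz^*})\le e^{C(1+k)^2}$ for $k\ge0$. The Cauchy--Schwarz inequality then gives
\begin{equation}
  \|e^{kz^*+\gamma V}\|_{L^2(\pi_\theta)}\le e^{C(1+k)^2},\qquad\theta\in K .
  \label{eq:L2}
\end{equation}
Call a family $f_\theta(z)$, of class $C^1$ in $(\theta,z)$, \emph{tame} if $|f_\theta|+|\nabla f_\theta|+|\partial_\theta f_\theta|\le Be^{kz^*+\gamma V}$ for $\theta\in K$ and some constants $B,k$. A single function is regarded as a constant family. We omit the subscript $\theta_0$, and a dot denotes the derivative at $\theta_0$ in a fixed direction $\dot\theta$.

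\begin{lemma}[Response of the stationary law]
\label{lem:resp}
For a tame family, $\theta\mapsto\pi_\theta(f_\theta)$ is differentiable at $\theta_0$, and $|\pi_\theta(f_\theta)-\pi(f)|\le C_kB|\theta-\theta_0|$ on $K$. Its derivative in the direction $\dot\theta$ is $\dot\pi(f)+\pi(\dot f)$, where $\dot\pi$ is a linear functional on tame functions such that
\begin{equation}
  |\dot\pi(f)|\le C_a\bigl\||f|+|\nabla f|\bigr\|_{L^a(\pi)}\qquad\text{for every }a\in(1,2].
  \label{eq:resp}
\end{equation}
\end{lemma}

It matters that $a$ may be close to $1$. In a region of very small probability, the response is then almost as small as that probability.

\subsection{Triples detect every other perturbation}

For the stationary process, put
\[
  F_\theta(s,q,q')=\pi_\theta\bigl(e^{s\cdot z}U_{q,q'}\bigr)=\E\,e^{(s-q)\cdot\zeta(0)+(q-q')\cdot\zeta(h)+q'\cdot\zeta(2h)},\qquad m_\theta(s)=F_\theta(s,0,0).
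\]
For small imaginary arguments, the \emph{dependence ratio}
\begin{equation}
  \frac{F_\theta(s,q,q')}{m_\theta(s-q)\,m_\theta(q-q')\,m_\theta(q')}
  \label{eq:ratio}
\end{equation}
is the joint characteristic function of three consecutive states divided by the product of its marginals. It is the same for the samples as for the states, because the errors cancel.

\begin{theorem}[First-order identifiability]
\label{thm:first}
Let $\theta_0=(c,A,\Sigma)\in\Tp$. If the derivative of \eqref{eq:ratio} in the direction $\dot\theta$ vanishes for all small imaginary $(s,q,q')$, then $\dot\theta=(0,-A\diag(\ell),0)$ for some $\ell\in\R^S$.
\end{theorem}

The proof of Theorem~\ref{thm:main} cannot simply be differentiated. There, a growth bound on $e^g$ forced $g$ to be a polynomial. Here the same bound applies to the infinitesimal version of $g$ itself, and does not force this. We use it instead to construct test functions concentrated on rare communities.

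\begin{proof}
\emph{Continuation.} Choose $\epsilon>0$ with $\epsilon|z|\le\gamma V(z)$, and consider the domain where $\re s_j>-\epsilon$ for all $j$ and $q,q'$ are arbitrary. There the family $e^{s\cdot z}U_{q,q'}$ is tame, by Lemma~\ref{lem:rare}(ii). By Lemma~\ref{lem:resp}, $\dot F$ exists and is a locally bounded limit of holomorphic difference quotients, so it is holomorphic. By \eqref{eq:L2} and \eqref{eq:resp} with $a=2$,
\begin{equation}
  |F|+|\dot F|\le e^{C(1+|s|+|q|+|q'|)^2}.
  \label{eq:Fgrowth}
\end{equation}
With $\alpha=\dot m/m$, the hypothesis says that
\begin{equation}
  \dot F(s,q,q')=\bigl(\alpha(s-q)+\alpha(q-q')+\alpha(q')\bigr)F(s,q,q')
  \label{eq:lin}
\end{equation}
near the origin. We have $\alpha(0)=0$ and $M(p,q)=F(p+q,q,0)$, so the case $q'=0$ reads
\[
  \bigl(\dot M(p,q)m(p)-M(p,q)\dot m(p)\bigr)m(q)=m(p)M(p,q)\dot m(q).
\]
This extends to $\HH\times\HH$ by the identity theorem. By Lemma~\ref{lem:cont}, $\alpha$ extends to an entire function, and \eqref{eq:lin} then holds on the whole domain.

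For small complex $s$ we have $|F(s,0,0)|\ge1/2$. By \eqref{eq:Fgrowth}, \eqref{eq:lin} and Lemma~\ref{lem:complex}(ii), $|\alpha(s-q)+\alpha(q)|\le e^{C(1+|q|)^2}$, uniformly in such $s$. Cauchy's estimate in $s$ gives a bound of the same form for the gradient of $\alpha$ at $-q$. Hence $|\alpha(q)|\le e^{C(1+|q|)^2}$.

\emph{Test functions.} Fix a large constant $L$ and, for real $q$, define
\[
  \chi(z)=\int_{\R^S}e^{iu\cdot z-Lu\cdot u}\dd u,\qquad\chi^q(z)=\int_{\R^S}\alpha(iu-q)\,e^{iu\cdot z-Lu\cdot u}\dd u .
\]
The function $\chi$ is a positive Gaussian. The bound on $\alpha$ allows us to shift the contour by any imaginary vector, so $|\chi^q(z)|\le C_{q,\lambda}e^{-\lambda|z|}$ for every $\lambda$. Put $z_n=-n\one$, $\chi_n=\chi(\cdot-z_n)$ and $\chi_n^q=\chi^q(\cdot-z_n)$.

Fix real $q,q'$ and write $U=U_{q,q'}$. Take $s=iu$ in \eqref{eq:lin}, multiply by $e^{-iu\cdot z_n-Lu\cdot u}$ and integrate over $u$. The integral commutes with $\dot\pi$ by \eqref{eq:resp}, and we obtain
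\begin{equation}
  \dot\pi(U\chi_n)+\pi(\dot U\chi_n)=\pi(U\chi_n^q)+\bigl(\alpha(q-q')+\alpha(q')\bigr)\pi(U\chi_n).
  \label{eq:tested}
\end{equation}

\emph{Localisation.} We claim that replacing $U$ and $\dot U$ by the constants $U^0=e^{h\psi(q)+h\psi(q')}$ and $\dot U^0$ changes each term of \eqref{eq:tested} by $o(\pi(\chi_n))$.

The law $\pi$ has a smooth positive density $\varpi$, which solves $\operatorname{div}(\tfrac12\Sigma\nabla\varpi-(c+Ae^z)\varpi)=0$. The coefficients of this equation are bounded on $(-\infty,1]^S$. Harnack's inequality \cite[Theorem~8.20]{GT}, applied along a chain of balls of fixed radius, gives a constant $\Lambda$ such that
\[
  \varpi(z')\le Ce^{\Lambda|z-z'|}\varpi(z),\qquad z,z'\in(-\infty,0]^S .
\]
In particular, $\varpi(z_n)\ge e^{-\Lambda Sn}/C$ and $\pi(\chi_n)\ge\varpi(z_n)/C$. Outside $(-\infty,0]^S$ we have $|z-z_n|\ge n$. Integrating separately over this orthant and its complement, we get
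\begin{equation}
  \pi\bigl(e^{-\lambda|z-z_n|}\bigr)\le C_\lambda\,\varpi(z_n)\qquad\text{for }\lambda>\Lambda S .
  \label{eq:harnack}
\end{equation}

The functions $U-U^0$, $\nabla U$ and $\dot U-\dot U^0$ are bounded by $C|e^z|e^{Cz^*}$. This follows from Lemma~\ref{lem:rare}(iii) where $z^*=0$, and from Lemma~\ref{lem:rare}(ii) elsewhere. This bound is in turn at most $Ce^{-n}e^{C|z-z_n|}$. Hence all the error integrands, and also the gradient of $(U-U^0)\chi_n$, are bounded by $C_\lambda e^{-n}e^{-\lambda|z-z_n|}$ for every $\lambda$. By \eqref{eq:harnack}, the errors in the three terms involving $\pi$ are $O(e^{-n}\varpi(z_n))$. For the remaining term, \eqref{eq:resp} and \eqref{eq:harnack} give
\[
  \bigl|\dot\pi\bigl((U-U^0)\chi_n\bigr)\bigr|\le C_ae^{-n}\varpi(z_n)^{1/a}\le C_ae^{-n+(1-1/a)\Lambda Sn}\,\varpi(z_n).
\]
Choosing $a$ close enough to $1$ proves the claim.

\emph{The function $\alpha$ is linear.} After division by $U^0\pi(\chi_n)$, equation \eqref{eq:tested} now yields
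\[
  \lim_{n\to\infty}\frac{\dot\pi(\chi_n)-\pi(\chi_n^q)}{\pi(\chi_n)}=\alpha(q-q')+\alpha(q')-h\dot\psi(q)-h\dot\psi(q').
\]
The left-hand side does not involve $q'$. Comparing with $q'=0$, we find
\[
  \alpha(q-q')+\alpha(q')-h\dot\psi(q')=\alpha(q),\qquad q,q'\in\R^S .
\]
Differentiation in $q$ shows that $\alpha$ has a constant gradient. Since $\alpha(0)=0$ and $\alpha$ is real at small real points, $\alpha(q)=\ell\cdot q$ with $\ell\in\R^S$. Thus \eqref{eq:lin} becomes $\dot F=(\ell\cdot s)F$.

\emph{Reading off the direction.} The change of units $\zeta\mapsto\zeta+t\ell$ has direction $(0,-A\diag(\ell),0)$ at $t=0$ and produces this same derivative of $F$. Subtracting it, we may assume that $\dot F=0$, and we must show that $\dot\theta=0$. Taking $q=q'=0$ gives $\dot\pi(e^{iu\cdot z})=0$ for all $u$. By Fourier inversion and \eqref{eq:resp}, $\dot\pi$ vanishes on smooth functions of compact support, and by truncation on all smooth tame functions. So $\dot F=0$ reduces to $\pi(e^{iu\cdot z}\dot U_q)=0$ for all $u$ and $q$, whence $\dot U_q\equiv0$. The first formula in \eqref{eq:rare} gives $\dot c=0$ and $\dot\Sigma=0$, and the second then gives $\dot A=0$.
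\end{proof}

\section{Estimation under an unknown error law}
\label{sec:est}

Let $\zeta$ be stationary with parameter $(c,A,\Sigma)\in\Tp$, and let $Y_k=\zeta(kh)+\varepsilon_k$. We fix the units by taking $\ell_j=\log|A_{jj}|$. The same samples then come from the latent model with errors $\varepsilon_k-\ell$ and parameter
\[
  \theta_0=\bigl(c,(A_{ij}/|A_{jj}|)_{i,j},\Sigma\bigr).
\]
This parameter belongs to the set $\Tp^1$ of persistent parameters whose interaction matrix has all diagonal entries equal to $-1$, an open subset of an affine space. By Theorem~\ref{thm:main}, it contains everything about the dynamics that can be identified without information on $Q$.

The estimator matches the dependence ratio of the model with that of the data, after clearing denominators, as in \cite{GR,GLL1}.

\begin{definition}[Minimum-contrast estimator]
\label{def:est}
Let $d\in\{2,3\}$ and $\mathbf u=(u_0,\dots,u_{d-1})\in(\R^S)^d$. Let $\Phi_\theta(\mathbf u)$ be the characteristic function of $d$ consecutive stationary states, and $\phi_\theta$ that of $\pi_\theta$. Put
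\begin{gather*}
  \widehat\Phi_N(\mathbf u)=\frac1N\sum_{k=0}^{N-1}e^{i\sum_lu_l\cdot Y_{k+l}},\qquad\widehat\phi_N(u)=\frac1N\sum_{k=0}^{N-1}e^{iu\cdot Y_k},\\
  R_N(\theta)(\mathbf u)=\widehat\Phi_N(\mathbf u)\prod_l\phi_\theta(u_l)-\Phi_\theta(\mathbf u)\prod_l\widehat\phi_N(u_l).
\end{gather*}
Let $\mathcal H$ be the complex $L^2$ space of the standard Gaussian measure on $(\R^S)^d$, regarded as a real Hilbert space. Given a compact set $\mathcal K\subset\Tp^1$, the estimator $\widehat\theta_N$ is a measurable minimiser of $\|R_N(\theta)\|_{\mathcal H}$ over $\mathcal K$.
\end{definition}

\begin{theorem}[Consistency and asymptotic normality]
\label{thm:est}
Let $h>0$ and $Q$ be arbitrary, and let $\theta_0$ lie in the interior of $\mathcal K$ relative to $\Tp^1$.
\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item For $d=2$ and for $d=3$, $\widehat\theta_N\to\theta_0$ almost surely.
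\item For $d=3$, $\sqrt N(\widehat\theta_N-\theta_0)$ converges in law to a centred Gaussian vector.
\item If $Q$ has mean zero and a finite moment of some order greater than four, then the matrix $A$ in its original units and the covariance of $Q$ also have estimators that are asymptotically normal at the rate $N^{-1/2}$, jointly with the estimator in (ii).
\end{enumerate}
\end{theorem}

Part (i) shows that a method based on consecutive pairs can remove the bias caused by the errors. Part (iii) covers all the parameters $(c,A,\sigma^2,\eta^2)$ of the model of \cite{CMS}.

\begin{proof}
Let $\Phi_Y$ and $\phi_Y$ be the expectations of $\widehat\Phi_N$ and $\widehat\phi_N$, and let $R$ be defined as $R_N$ with these in place of the empirical functions. Then
\begin{equation}
  R(\theta)(\mathbf u)=\prod_l\bigl(e^{-iu_l\cdot\ell}\widehat Q(u_l)\bigr)\Bigl(\Phi_{\theta_0}(\mathbf u)\prod_l\phi_\theta(u_l)-\Phi_\theta(\mathbf u)\prod_l\phi_{\theta_0}(u_l)\Bigr).
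  \label{eq:R}
\end{equation}
For all $\theta$ we have $|R_N(\theta)-R(\theta)|\le\mathcal E_N$, where
\[
  \mathcal E_N(\mathbf u)=|\widehat\Phi_N-\Phi_Y|(\mathbf u)+\sum_l|\widehat\phi_N-\phi_Y|(u_l)\le2(d+1).
\]
By Lemma~\ref{lem:erg} the sampled states are strongly mixing at a geometric rate, and so are the $Y_k$, because the errors are independent. The ergodic theorem, Fubini's theorem and dominated convergence give $\|\mathcal E_N\|\to0$ almost surely. The covariance inequality for bounded mixing variables gives
\begin{equation}
  \sup_{\mathbf u}\E\,\mathcal E_N(\mathbf u)^2\le C/N .
  \label{eq:EN}
\end{equation}

By Lemmas~\ref{lem:rare}(ii) and~\ref{lem:resp}, $\Phi_\theta(\mathbf u)$ is differentiable at $\theta_0$, and for $\theta$ near $\theta_0$,
\begin{equation}
  |\Phi_\theta(\mathbf u)-\Phi_{\theta_0}(\mathbf u)|\le C(1+|\mathbf u|)|\theta-\theta_0| .
  \label{eq:lip}
\end{equation}
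The same is true for $\phi_\theta$, and at any other point of $\Tp^1$. By dominated convergence, $R:\Tp^1\to\mathcal H$ is differentiable at every point, and in particular continuous.

For (i), suppose that $R(\theta)=0$. The first factor in \eqref{eq:R} does not vanish near the origin. Setting $u_2=0$ if $d=3$, we obtain the first identity in \eqref{eq:cross} for the stationary models $\theta_0$ and $\theta$. The second holds by stationarity. By the proof of Theorem~\ref{thm:main}, the two parameters differ by a change of units, and the normalisation forces $\theta=\theta_0$. Since $\|R_N(\widehat\theta_N)\|\le\|R_N(\theta_0)\|\le\|\mathcal E_N\|$, we have
\begin{equation}
  \|R(\widehat\theta_N)\|\le2\|\mathcal E_N\| .
  \label{eq:basic}
\end{equation}
Compactness of $\mathcal K$ now gives (i).

For (ii), let $J$ be the derivative of $R$ at $\theta_0$. Near $\mathbf u=0$, the continuous function $J\dot\theta$ is a non-vanishing multiple of the derivative of \eqref{eq:ratio}. If $J\dot\theta=0$, Theorem~\ref{thm:first} shows that $\dot\theta$ is an infinitesimal change of units, and $\dot A_{jj}=0$ then forces $\dot\theta=0$. So $J$ is injective, and $\|R(\theta)\|\ge|\theta-\theta_0|/C$ near $\theta_0$. By (i), \eqref{eq:EN} and \eqref{eq:basic}, $\widehat\theta_N-\theta_0=O_{\mathbb P}(N^{-1/2})$.

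By \eqref{eq:lip}, the values of $R_N-R$ at $\theta$ and $\theta_0$ differ by at most $C(1+|\mathbf u|)|\theta-\theta_0|\mathcal E_N(\mathbf u)$. Hence, uniformly over balls of radius $O(N^{-1/2})$ about $\theta_0$,
\[
  R_N(\theta)=L_N(\theta)+o_{\mathbb P}(N^{-1/2}),\qquad L_N(\theta)=R_N(\theta_0)+J(\theta-\theta_0).
\]
The norm of $L_N$ is minimised at $\check\theta_N=\theta_0-(J^\top J)^{-1}J^\top R_N(\theta_0)$, where $J^\top$ is the adjoint. This point is within $O_{\mathbb P}(N^{-1/2})$ of $\theta_0$, so it lies in $\mathcal K$ with probability tending to one. By Pythagoras' theorem and the minimality of $\widehat\theta_N$,
\[
  \|J(\widehat\theta_N-\check\theta_N)\|^2=\|L_N(\widehat\theta_N)\|^2-\|L_N(\check\theta_N)\|^2=o_{\mathbb P}(1/N).
\]
Finally, expand the product in $R_N(\theta_0)$. It is linear in $\widehat\Phi_N-\Phi_Y$ and $\widehat\phi_N-\phi_Y$ up to a remainder bounded by $C\mathcal E_N^2$. By \eqref{eq:EN}, this remainder contributes $O_{\mathbb P}(1/N)$ to $J^\top R_N(\theta_0)$. Therefore
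\begin{equation}
  \widehat\theta_N-\theta_0=\frac1N\sum_{k=0}^{N-1}\xi(Y_k,Y_{k+1},Y_{k+2})+o_{\mathbb P}(N^{-1/2})
  \label{eq:influence}
\end{equation}
for a bounded, centred function $\xi$. The central limit theorem holds for stationary, geometrically strongly mixing sequences with a finite moment of order greater than two \cite[Theorem~18.5.3]{IL}. This proves (ii).

For (iii), $\ell$ is the mean of $\pi_{\theta_0}$ minus $\E Y_0$. The matrix $A$ is the interaction matrix of $\theta_0$ multiplied on the right by $\diag(e^{\ell})$, and the covariance of $Q$ is that of $Y_0$ minus that of $\pi_{\theta_0}$. Substitute $\widehat\theta_N$ and the first two sample moments in these formulas. Polynomials in $z$ are tame, so the moments of $\pi_\theta$ are differentiable at $\theta_0$. The claim follows from \eqref{eq:influence}, the same central limit theorem and the delta method.
\end{proof}

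\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} asks very little of the sampling design. Two sampling times at which all taxa are measured are enough, however far apart they are. The community need not be stationary, and some species may be heading for extinction. The theorem concerns the law of the pair, which in practice has to be learned from replicates or from a long stationary record.

Identifiability does not guarantee precision. When the environmental noise is weak, the process is close to its linearisation, and we expect pairs to separate dynamics from errors only poorly. The advice of \cite{CMS} to use several lags remains sensible for short records. We make no claim about the size of the asymptotic covariance in Theorem~\ref{thm:est}, or about efficiency. In general the functions $\Phi_\theta$ must be computed numerically, and we have not analysed that approximation.

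Some questions are left open. We have proved asymptotic normality for triples only, and we do not know whether the pair estimator has it at every parameter. Whether the Gaussian moment filter of \cite{CMS} is consistent is not decided here. Matrices outside the B-class, such as those with a species that does not limit itself, are not covered. Neither are purely compositional data: a noisy measurement of total biomass can be absorbed in $Q$, but the complete absence of such a measurement cannot.

\section{Conclusions}
\label{sec:concl}

For self-limiting Lotka--Volterra diffusions, independent and identically distributed measurement errors conceal the units of the species and nothing else. The law of two samples at any lag determines the rest of the model, including the shape of the error law. The ambiguity found for the linearised dynamics disappears because true log-abundances have lighter right tails than Gaussian variables. For persistent communities, one stationary record at a fixed sampling interval yields asymptotically normal estimates at the parametric rate, without a model for the errors.

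\appendix
\section{Ergodicity and response of the stationary law}
\label{app}

\subsection*{Proof of Lemma~\ref{lem:erg}.}
With $\delta$ as in the proof of Lemma~\ref{lem:path}, every boundary equilibrium satisfies $2\delta|x|^2\le|c||x|$. The pairs consisting of a parameter in a compact subset of $\Theta$ and one of its boundary equilibria thus form a compact set. Hence there are a closed ball $K$ about $\theta_0$, a positive vector $w$ with $|w|=1$, and $\kappa>0$ such that $w\cdot(c+Ax)\ge2\kappa$ for all $\theta\in K$ and all boundary equilibria $x$ of $\theta$. In particular, $\Tp$ is open.

With $C_0$ as in Lemma~\ref{lem:path}, put
\[
  V(z)=-w\cdot z+(C_0+2)z^*=\sum_jw_j(z^*-z_j)+(C_0+1)z^*,
\]
which is comparable to $|z|$. Let $\zeta(0)=z$, $T\ge1$ and $\omega=\omega(0,T)$. By \eqref{eq:incr} and \eqref{eq:top},
\begin{equation}
  V(\zeta(T))-V(z)\le C_2(T+\omega)-z^*,
  \label{eq:crude}
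\end{equation}
with $C_2$ independent of $T$. We claim that, for all large $T$ and all $\theta\in K$,
\begin{equation}
  |z|\ge T^2,\quad\omega\le T^{2/3}\quad\Longrightarrow\quad V(\zeta(T))-V(z)\le-\kappa T .
  \label{eq:drift}
\end{equation}

Suppose there are counterexamples with $T\to\infty$ and converging parameters. By \eqref{eq:crude}, $z^*=O(T)$. Along a subsequence, a fixed coordinate therefore satisfies $z_{j_0}\le-T^2/S$, and \eqref{eq:incr} gives $\zeta_{j_0}(1)/T\to-\infty$. By \eqref{eq:top}, $\sup_{[1,T]}\zeta^*=o(T)$. Put $t=1+\tau(T-1)$ with $\tau\in[0,1]$. By \eqref{eq:incr}, the non-decreasing paths $\tau\mapsto T^{-1}\int_1^tX$ have increments at most $C_0|\tau-\tau'|+o(1)$. Along a further subsequence they converge uniformly to a Lipschitz path $y$, and
\[
  \zeta(t)/T\to v(\tau)=d+c\tau+Ay(\tau)\le0,\qquad d\in[-\infty,0]^S,\quad d_{j_0}=-\infty .
\]
On compact intervals where $v_j<0$, the abundance $X_j$ tends to zero uniformly, so $y_j$ is constant. Let $y$ be differentiable at $\tau\in(0,1)$. If $y_j'(\tau)>0$, then $v_j$ attains its maximum $0$ at $\tau$, and so $(c+Ay'(\tau))_j=0$. Also $y_{j_0}'(\tau)=0$. Thus $y'(\tau)$ is a boundary equilibrium, and integration gives $w\cdot(\zeta(T)-\zeta(1))\ge2\kappa T-o(T)$. Since $|\zeta(1)-z|\le C_0z^*+o(T)$ and $\zeta^*(T)=o(T)$, we obtain $V(\zeta(T))-V(z)\le-2\kappa T+o(T)$. This contradiction proves \eqref{eq:drift}.

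Let $\Xi=-\kappa T$ if $\omega\le T^{2/3}$, and $\Xi=C_2(T+\omega)$ otherwise. This variable has all exponential moments, and $\E\,\Xi<0$ for large $T$. Fix such a $T\in h\mathbb N$ for which \eqref{eq:drift} holds. For every sufficiently small $\beta>0$ we have $\lambda_\beta=\E e^{\beta\Xi}<1$, and \eqref{eq:crude} and \eqref{eq:drift} give
\[
  P_\theta e^{\beta V}\le\lambda_\beta e^{\beta V}+C,\qquad\theta\in K .
\]
For $z$ in any fixed ball and $\theta\in K$, the measure $P_\theta(z,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on the unit ball. This follows from the interior lower bound for the Dirichlet heat kernel of a larger ball \cite{Aronson}, on which the coefficients are uniformly bounded and elliptic.

Harris' theorem, in the form of \cite{HMat}, states that such drift and minorisation conditions yield a unique invariant law and geometric convergence in the supremum norm weighted by $e^{\beta V}$, with constants depending only on those in the two conditions. The drift condition also bounds $\pi_\theta(e^{\beta V})$. By uniqueness, $\pi_\theta$ is invariant for the diffusion at all times. Taking $\beta=\gamma$ and $\beta=4\gamma$, with $\gamma$ small, completes the proof.\qed

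\subsection*{Proof of Lemma~\ref{lem:resp}.}
Write $P=P_{\theta_0}$. We use the Bismut--Elworthy--Li formula \cite{EL},
\begin{equation}
  \nabla Pf(z)=\E_z\bigl[f(\zeta(T))\,\mathcal W\bigr],\qquad\mathcal W=\frac1T\int_0^T\bigl(\Sigma^{-1/2}\partial_z\zeta(t)\bigr)^\top\dd W(t).
  \label{eq:BEL}
\end{equation}
It holds for bounded $C^1$ functions with bounded gradient, provided that the semigroup can be differentiated under the expectation and the stochastic integral is a martingale. Lemma~\ref{lem:rare}(i) gives both conditions, and also $\E_z|\mathcal W|^b\le C_be^{Cbz^*}$ for all $b\ge1$. By \eqref{eq:crude} and approximation, \eqref{eq:BEL} extends to continuous functions bounded by a multiple of $e^{kz^*+\gamma V}$.

First let $f$ be a single tame function. By \eqref{eq:top} and \eqref{eq:crude}, $|Pf|\le C_kBe^{\gamma V}$. By Lemma~\ref{lem:erg}, \eqref{eq:BEL} and the Cauchy--Schwarz inequality, the series
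\[
  g=\sum_{n\ge0}\bigl(P^nf-\pi(f)\bigr)
\]
converges locally uniformly together with its gradient. Its sum is tame, with constants $C_kB$ and $k+C$. Since $g-Pg=f-\pi(f)$, invariance of $\pi_\theta$ gives
\[
  \pi_\theta(f)-\pi(f)=\pi_\theta(P_\theta g-Pg).
\]
By Lemma~\ref{lem:rare}(i), \eqref{eq:top} and \eqref{eq:crude}, the derivative $\partial_\theta P_\theta g(z)=\E_z[\nabla g(\zeta(T))\cdot\partial_\theta\zeta(T)]$ exists, is jointly continuous in $(\theta,z)$, and is bounded by $C_kBe^{Cz^*+\gamma V}$. With \eqref{eq:L2}, this proves the bound $C_kB|\theta-\theta_0|$. In particular, $\pi_\theta\to\pi$ weakly as $\theta\to\theta_0$. Weak convergence and the uniform integrability provided by \eqref{eq:L2} then give differentiability, with
\begin{equation}
  \dot\pi(f)=\int\E_z\bigl[\nabla g(\zeta(T))\cdot\dot\zeta(T)\bigr]\,\pi(\mathrm dz).
  \label{eq:pidot}
\end{equation}
For a family $f_\theta$ there is the additional term $\pi_\theta(f_\theta-f)$. By the same two facts, it is bounded by $C_kB|\theta-\theta_0|$ and has derivative $\pi(\dot f)$.

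It remains to prove \eqref{eq:resp}. Write $\|\cdot\|_b$ for the norm of $L^b(\pi)$, and choose $1<a_2<a_1<a$. The operator $P^n-\pi$ has norm at most $C\rho^n$ from $L^\infty$ to $L^1$, and at most $2$ on every $L^b$. Apply the Riesz--Thorin theorem with weight $t=1/a_1-1/a$ on the first bound and with $b=a(1-t)>1$. It gives $\|P^nf-\pi(f)\|_{a_1}\le C\rho^{tn}\|f\|_a$. When $z$ has law $\pi$, so does $\zeta(T)$, and both $\dot\zeta(T)$ and $\mathcal W$ have moments of all orders. H\"older's inequality, applied to \eqref{eq:pidot} and then to \eqref{eq:BEL}, yields
\[
  |\dot\pi(f)|\le C\|\nabla g\|_{a_2}\le C\|\nabla f\|_{a_2}+C\sum_{n\ge0}\|P^nf-\pi(f)\|_{a_1}\le C_a\bigl(\|\nabla f\|_a+\|f\|_a\bigr).
\]
This is \eqref{eq:resp}.\qed

\end{document}
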